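# Optimal Accuracy of Inferring Growth from a Cellular Lineage Tree with Latent States

Claude

*Autonomous unpublished manuscript*

## Abstract

Heritable phenotypic variability shapes the growth of a cell population, and lineage trees record this growth cell by cell. A central quantity to infer from such a tree is the long-run growth rate $\lambda$, which measures fitness and fixes the correction of the survivorship bias. When the phenotypes are hidden and relax slowly, however, the whole tree carries a transient inherited from its early cells. In this work, we determine how far this transient can be removed. Run a planar Brownian motion from $\lambda$ until it hits the rest of the spectrum of the mean population dynamics or the line $\operatorname{Re}z=\lambda/2$, and let $\mathcal E$ be the mean decrease of its real part. We construct one estimator, the **lineage notch filter (LNF)**, whose error after time $T$ is at most $e^{-\mathcal ET+o(T)}$ and which needs no knowledge of the latent states. We then prove that this exponent is optimal whenever the set of permitted relaxation modes is closed under addition. For $N$ cells and a relaxation rate $u\lambda$ with $u<1/2$, the optimal error is, up to $N^{o(1)}$, equal to $N^{-1/2}$ for finitely many states, $N^{-\sqrt{u(1-u)}}$ for reversible latent dynamics, and $N^{-u}$ in general.

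## 1. Introduction

Cells with the same genome differ in how fast they divide and how well they withstand stress, and they pass part of these differences to their offspring [1]. Selection therefore acts within a clone. Its net outcome is the long-run growth rate $\lambda$, which must be known in order to predict the fate of the population.

Devices such as the mother machine [2] and the dynamics cytometer [3] make it possible to follow this process over many generations. Nakashima, Sughiyama, and Kobayashi [4] showed how to use all the divisions in a lineage tree. They identified the limit of the resulting histogram of division times, corrected its survivorship bias with the factor $e^{\lambda\tau}$, and estimated latent states by an EM algorithm. They argued that this tree sampling is the most efficient one because it supplies many samples. In *E. coli* they also found a latent component that changes slowly over generations. These two points raise the question of how much the many samples are worth when hidden variables are inherited for a long time.

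Two difficulties stand in the way. First, a mode that relaxes at rate $\gamma$ leaves a relative trace $e^{-\gamma T}$ in the colony at time $T$. If $\gamma<\lambda/2$, this trace exceeds the sampling noise $N^{-1/2}$, where $N=e^{\lambda T}$. The transition at $\gamma=\lambda/2$ is classical [5, 6]. It affects ratio estimators of the growth rate [7], empirical averages in age-dependent populations [8, 9], and inference from the tips of a phylogeny [10]. The asymptotic normality theorem for hidden Markov trees in [11] assumes fast mixing. Finitely many modes can nevertheless be estimated from population counts [12]. For a reversible finite-state chain with known covariance on a given tree, Roch and Rohe [13] restored the rate $N^{-1/2}$ by generalized least squares.

Second, the state of a cell involves a very large number of molecular species, as [4] points out. The slow modes may then fill a continuum, and neither their number nor their rates are known. For $\gamma=\lambda/10$, the results above leave open whether the attainable error is $N^{-0.1}$, $N^{-0.5}$, or something in between. We will find that it is $N^{-0.3}$ for reversible latent dynamics and $N^{-0.1}$ without reversibility.

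To address these difficulties, we first describe a colony with an arbitrary latent state space by its relaxation spectrum (Section 2). We then construct LNF and express its accuracy through the harmonic measure of that spectrum (Section 3). The use of potential theory to design filters comes from the analysis of matrix iterations [14]. Here it must be combined with the noise of branching, and a converse must cover every function of the tree. We prove such a converse in Section 4. Finally, we compute the optimal rates for three classes of dynamics and show that discarding cells can improve the accuracy per cell by a power of $N$ (Section 5). All proofs are in the Supplementary Information.

## 2. Statistical modeling of a colony with latent states

A colony starts at time $0$ from one newborn cell $\varnothing$, whose state is drawn from a law on a standard Borel space $\Omega$. A cell born in state $x$ lives for a time $\tau>0$ and then dies or divides into two. The joint law of $\tau$, the fate, and the states of the daughters may depend on $x$ in any way. Given its state at birth, the life of a cell is independent of the lives of all cells other than its descendants [15].

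The model of [4] is the case without death in which this law is $\pi_F(\tau|x)\,\mathbb T_F(x'|x)\,\mathbb T_F(x''|x)$. We also allow state-dependent death, correlated sisters, and feedback from the division time to the state. We write $X_v$, $t_v$, and $|v|$ for the state at birth, the birth time, and the generation of a cell $v$. The tree is observed up to an integer time $T$, and the states are not observed.

### 2.1 Relaxation spectrum

For bounded $g$, define

$$
(U_zg)(x):=\mathbb E_x\sum_v e^{-zt_v}g(X_v),\qquad 
\omega_s:=\mathbb E\sum_v e^{-st_v}\delta_{X_v}. \tag{1}
$$

Then $U_z=\sum_{k\ge0}M_z^k$, where $M_z$ is the same expectation with the sum restricted to the first generation. In the model of [4], $M_\lambda$ is the matrix that describes the survivorship bias. A singularity of $U_z$ at $\lambda+\zeta$ corresponds to a relative transient $e^{\zeta t}$.

Call $S\subset\{\operatorname{Re}z<0\}$ *admissible* if it is symmetric under conjugation and is the union of a compact set and, possibly, a closed left half-plane. Put

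$$
K:=S\cup\{\operatorname{Re}z\le-\lambda/2\}, \tag{2}
$$

and let $D$ be the component of $\mathbb C\setminus(\lambda+K)$ that contains $\lambda$. A subset of $D$ is *interior* if it lies at positive distance from both $\lambda+K$ and $\lambda$.

**Definition.** The colony has *growth rate $\lambda>0$ and relaxation spectrum in $S$* if the following hold for every $s>\lambda$.

1. The measure $\omega_s$ is finite.
2. As an operator from bounded functions to $L^2(\omega_s)$, $U_z$ continues holomorphically from large $\operatorname{Re}z$ to $D\setminus\{\lambda\}$ and is bounded on each interior set.
3. At $\lambda$ it has a simple pole with residue $g\mapsto\nu(g)h$, where $\nu$ is a probability measure and $h\ge0$ is nonzero.

Here $\nu$ is the long-run distribution of states among newborn cells, and $h$ is the reproductive value. The limit $W:=\lim_k\sum_{|v|=k}e^{-\lambda t_v}h(X_v)$ exists and has positive mean. On $\{W>0\}$, the number of cells born by time $T$ is $N^{1+o(1)}$ with $N:=e^{\lambda T}$ (Sections S2 and S4).

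The definition covers the usual models.

**Proposition 1.**

*(a) Suppose that $\Omega$ is finite, $M_0$ is irreducible with spectral radius above one, and the lifetimes have densities. Then the definition holds for some $\lambda$ and a finite $S$.*

*(b) Suppose that the state moves during life as a Markov process with generator $L$ and invariant law $\pi$, and that the founder starts from $\pi$. Let cells divide and die at bounded rates $\beta(x)$ and $\mu(x)$, and let daughters start from the final state of their mother. Assume that $e^{t_0L}:L^2(\pi)\to L^4(\pi)$ is bounded for some $t_0$. If the resolvent of $H:=L+\beta-\mu$ on $L^2(\pi)$ is holomorphic on $D\setminus\{\lambda\}$, is bounded on interior sets, and has a simple pole of rank one at $\lambda$, then the definition holds.*

See Section S1 for the proof. If the process in (b) is reversible, then $H$ is self-adjoint. A simple top eigenvalue $\lambda>0$ with spectral gap $\gamma\le\lambda/2$ then gives $S=[-\lambda/2,-\gamma]$.

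### 2.2 Quantities to be inferred

Besides $\lambda$, we estimate long-run statistics of single cells. An *observable* assigns to each cell a mark $\varphi_v\in[-1,1]$, which is recorded at time $t_v+a_v$. The pair $(\varphi_v,a_v)$, with $a_v\ge0$, is a fixed function of the life of the cell. Set

$$
g_z^\varphi(x):=\mathbb E_x[\varphi e^{-za}],\qquad c_\varphi:=2\nu(g^\varphi_\lambda). \tag{3}
$$

If a dividing cell is marked by $\psi(\tau)$ at its division, then $c_\varphi=\int\psi\,d\pi_B$. Here $\pi_B$ is the retrospective law of the division time in [4], pooled over the states. If every cell is marked by $\mathbf 1\{\tau>s\}$ at age $s$, then $e^{\lambda s}c_\varphi/2$ is the survival function of a newborn cell, free of the survivorship bias.

## 3. Correction of the inherited transient by filtering

### 3.1 The exponent

Let $B$ be a planar Brownian motion started at $0$, and let $\tau_K$ be its hitting time of the set in Eq. [2]. Define

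$$
\mathcal E(S,\lambda)=\mathcal E(K):=-\mathbb E[\operatorname{Re}B_{\tau_K}]. \tag{4}
$$

A plain average over the tree is in general limited by the slowest decay rate in $K$. By contrast, $\mathcal E$ is the mean of the decay rates under harmonic measure.

### 3.2 Lineage notch filter

Take an integer $\ell\ge1$ and a rational function $R$ that has rational coefficients and is bounded at infinity. Let $r_T$ be the inverse Laplace transform of

$$R_T(z):=z^{-3}R(z)^{\lfloor T/\ell\rfloor}.$$

With $s_1,s_2,\dots$ denoting the times of the divisions in the colony, form

$$
Q_T:=\sum_{s_i\le T}r_T(T-s_i),\qquad
Q'_T:=\sum_{s_i\le T}r_T'(T-s_i),\qquad
Q_T^\varphi:=\sum_{t_v+a_v\le T}\varphi_v\,r_T(T-t_v-a_v). \tag{5}
$$

The ratio $Q_T'/Q_T$ is a candidate estimate of $\lambda$. The ratio $Q^\varphi_T/Q_T$, a histogram with signed weights, is a candidate estimate of $c_\varphi$. The zeros of $R$ act as notches that suppress the transients. LNF combines these countably many candidates by a data-driven rule, given in Section S4.

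**Theorem 1.** *There is a single estimator $\hat\lambda_T$, depending only on the times of the divisions up to $T$, such that for every colony with growth rate $\lambda$ and relaxation spectrum in $S$,*

$$
\limsup_{T\to\infty}\frac1T\log|\hat\lambda_T-\lambda|\le-\mathcal E(S,\lambda)\qquad\text{almost surely on }\{W>0\}. \tag{6}
$$

*For each observable there is likewise a single estimator of $c_\varphi$ that satisfies the same bound.*

See Sections S2–S4 for the proof. The estimators use no information about $\Omega$, $S$, or the law of a life.

## 4. Limit of any inference from a lineage tree

The estimator $\hat\lambda_T$ ignores the kinship of the cells and fits no model. One might expect a likelihood method that knows the latent dynamics to do better. The next theorem shows that in general it cannot. For a set $A$, let $A^+$ denote the set of all finite nonempty sums of its elements.

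**Theorem 2.** *Let $A$ be compact and admissible, and let $\lambda_0>0$. For every sufficiently small $\varepsilon>0$ there is a family of colonies $(\mathbb P_\theta)_{\theta\in I}$ without death, indexed by an interval, with the following properties.*

*(i) The growth rate $\lambda(\theta)$ lies in $[\lambda_0-\varepsilon,\lambda_0]$, and the relaxation spectrum lies within distance $\varepsilon$ of $A^+$. If $A$ is real, the latent dynamics is reversible and the spectrum is real.*

*(ii) Let $\tilde\lambda_T$ be any estimators, possibly randomized, based on the whole tree up to time $T$. For Lebesgue-almost every $\theta$, $\mathbb P_\theta$-almost surely,*

$$
|\tilde\lambda_T-\lambda(\theta)|>T^{-5}e^{-T\mathcal E(A,\lambda_0)}\qquad\text{for all large }T. \tag{7}
$$

*The same bound holds for the estimation of $\pi_B([0,s])$ for some $s$. Both bounds remain true if the instantaneous division rate of every cell is also measured without error.*

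See Sections S5 and S6 for the proof. The latent dynamics in this family is linear and Gaussian, a continuous-time counterpart of the continuous model of [4]. It is fully known, and only the scalar $\theta$ is to be inferred. The obstruction is that an ordinary fluctuation of the colony can imitate a small change of $\theta$ exactly throughout $[0,T]$.

Suppose that $K=A\cup\{\operatorname{Re}z\le-\lambda_0/2\}$ is closed under addition. This is natural, because decay rates add when modes are multiplied. Then $A^+\subset K$, so on the family of Theorem 2, LNF attains at least the exponent of the $\varepsilon$-neighborhood of $K$. By Lemma 2 below, that exponent tends to $\mathcal E(K)$ as $\varepsilon\to0$. The two theorems thus identify Eq. [4] as the optimal exponent.

The family has infinitely many latent variables so that one model serves for all $T$. At a single horizon, $O(\log N)$ variables already produce the obstruction (Section S6).

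## 5. Application to classes of latent dynamics

### 5.1 Three laws of accuracy

Fix a spectral gap $\gamma>0$ and put $u:=\min(\gamma/\lambda,1/2)$.

**Corollary 1.** *In each class of Table 1, LNF has error at most $N^{-\alpha+o(1)}$. No estimator attains $\alpha+\eta$ throughout the class for any $\eta>0$, even if $\lambda$ is known to lie in a given open interval. Moreover, $\mathcal E(S,\lambda)=\lambda/2$ if and only if $S\cap\{\operatorname{Re}z>-\lambda/2\}$ has zero logarithmic capacity.*

**Table 1.** Optimal exponents for the inference of the growth rate.

| Latent dynamics | Relaxation spectrum | $\alpha$ |
|---|---|---|
| finitely many states | finite | $1/2$ |
| reversible, any dimension | real, at most $-\gamma$ | $\sqrt{u(1-u)}$ |
| unrestricted | $\operatorname{Re}z\le-\gamma$ | $u$ |

See Section S7 for the proof. When the memory is long, reversibility raises the exponent from $u$ to about $\sqrt u$.

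### 5.2 Tree sampling and removal of cells

A mother machine or a dynamics cytometer seeded with one cell observes a part of the full tree. Eq. [7] therefore limits these devices too, and for a fixed duration the full tree is best. For a fixed number of cells, the comparison can be reversed.

**Corollary 2.** *Let the relaxation spectrum lie in $\{\operatorname{Re}z\le-\gamma\}$. Wash out each cell independently at a known rate $\kappa\ge0$ with $0<\lambda-\kappa\le2\gamma$. On the event $\{W>0\}$ of the thinned colony, $\lambda$ can be estimated with error at most $n^{-1/2+o(1)}$, where $n$ is the number of observed cells.*

See Section S7 for the proof. When $\gamma<\lambda/2$, Corollary 1 shows that a freely growing tree with the same number of cells cannot guarantee this accuracy.

## 6. Summary and Discussion

We have determined how accurately the growth rate and the division statistics can be inferred from one lineage tree with latent states. The exponent is an average of relaxation rates under harmonic measure, and one model-free estimator attains it. Slow inheritance alone does not lower the exponent $1/2$. The loss occurs when the slow modes form a set of positive capacity. Error bars from a low-dimensional latent model therefore rely on the dimension really being low.

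Several questions remain. Our bounds match at the level of exponents, and the subexponential factors are open. The selection rule of LNF is asymptotic, and we have not tested its performance on trees of experimental size. For sets that are not closed under addition, Theorem 1 holds, but we have not proved that it is optimal. Finally, we have not determined the optimal rate for chronological averages along a single lineage, which weight the cells of a tree very unevenly.

---

# Supplementary Information

Constants $C$ do not depend on $T$.

## S1. Proof of Proposition 1

(a) The entries of $M_z$ are Laplace transforms of finite measures with densities. There is a unique $\lambda>0$ at which the Perron root of $M_\lambda$ is one. By the Riemann–Lebesgue lemma, $M_z\to0$ as $|z|\to\infty$ in $\operatorname{Re}z\ge\lambda/2$. Hence $U_z=(I-M_z)^{-1}$ has finitely many poles there and is bounded away from them.

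If $\operatorname{Re}z\ge\lambda$ and $z\ne\lambda$, each nonzero entry of $M_\lambda$ strictly exceeds the modulus of the corresponding entry of $M_z$. Such a $z$ is therefore not a pole. The Perron root is simple and has negative derivative at $\lambda$. Thus the pole at $\lambda$ is simple, and its residue is a positive multiple of the Perron projection.

(b) The many-to-one formula gives, for large $\operatorname{Re}z$,

$$
U_zg=g+(z-H)^{-1}(2\beta g). \tag{8}
$$

The Feynman–Kac formula gives $|e^{tH}f|\le e^{t\|\beta\|_\infty}e^{tL}|f|$. Hence $e^{t_0H}$ maps $L^2(\pi)$ boundedly into $L^4(\pi)$. The identity

$$
(z-H)^{-1}f=\int_0^{t_0}e^{-zt}e^{tH}f\,dt+e^{-zt_0}e^{t_0H}(z-H)^{-1}f
$$

then gives the required continuation, bounds, and simple pole for operators from bounded functions to $L^4(\pi)$.

Landau's theorem states that the Laplace transform of a positive measure is singular at its abscissa of convergence. Apply it to $\langle f_1,e^{tH}f_2\rangle\,dt$ with $f_1,f_2\ge0$. It shows that $(s-H)^{-1}$ is given by its Laplace integral, and so preserves positivity, for every $s>\lambda$. Consequently $\omega_s$ has the density $1+2\beta(s-H^*)^{-1}1\in L^2(\pi)$. By the Cauchy–Schwarz inequality, $L^4(\pi)$ embeds continuously in $L^2(\omega_s)$.

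The residue of the resolvent also preserves positivity. It is therefore $f\mapsto\langle h^*,f\rangle h$ with nonnegative eigenfunctions $h$ and $h^*$. Since $\langle h^*,\beta-\mu\rangle=\lambda\langle h^*,1\rangle>0$, we may take $\nu\propto\beta h^*\pi$ and rescale $h$. ∎

## S2. Continuation of the Laplace transform of one colony

The decomposition below is of the kind used in the fluctuation theory of general branching processes [9]. We use it to continue the random transform itself.

**Lemma 1.** *The function $Z^\varphi(z):=\sum_v\varphi_ve^{-z(t_v+a_v)}$ continues from large $\operatorname{Re}z$ to an $L^2(\mathbb P)$-valued holomorphic function on $D\setminus\{\lambda\}$. It is bounded on interior sets and has at most a simple pole at $\lambda$, with residue $c_\varphi W/2$. For the observable that counts divisions, $c_\varphi=1$.*

*Proof.* The map $z\mapsto g_z^\varphi$ is holomorphic in the supremum norm on $\operatorname{Re}z>0$ and is bounded by one. Let $F_z:=U_zg_z^\varphi$, continued to $D\setminus\{\lambda\}$. Index the cells by the binary tree and put

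$$
\xi_v(z):=\varphi_ve^{-z(t_v+a_v)}+\sum_{v'\text{ daughter of }v}e^{-zt_{v'}}F_z(X_{v'})-e^{-zt_v}F_z(X_v),
$$

with $\xi_v:=0$ if $v$ is never born.

For large $\operatorname{Re}z$, the term $e^{-zt_v}F_z(X_v)$ is the conditional mean of the contribution of $v$ and its descendants to $Z^\varphi(z)$. Thus $\xi_v(z)$ has mean zero given the founder's state and the lives of the cells that precede $v$ in breadth-first order. Telescoping gives

$$
Z^\varphi(z)=F_z(X_\varnothing)+\lim_{k\to\infty}\sum_{|v|<k}\xi_v(z). \tag{9}
$$

Indeed, the remainder has $L^1$ norm at most $2\,\mathbb E\sum_{|v|\ge k}e^{-t_v\operatorname{Re}z}$, which tends to zero.

Now let $z\in D\setminus\{\lambda\}$ and choose $s$ with $\lambda<s<2\operatorname{Re}z$. Each $\xi_v$ is an $L^2$-valued holomorphic function near $z$. Since $\xi_v$ has at most four terms,

$$
\sum_v\mathbb E|\xi_v(z)|^2\le4\,\omega_s(\Omega)+8\,\|F_z\|^2_{L^2(\omega_s)}. \tag{10}
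$$

By the identity theorem, the conditional means of the $\xi_v(z)$ vanish throughout $D\setminus\{\lambda\}$. The $\xi_v(z)$ are therefore orthogonal.

By Eq. [10], the partial sums in Eq. [9] converge in $L^2$ and are uniformly bounded on interior sets. Vitali's theorem shows that the limit is holomorphic. The same argument applies on all of $D$ after multiplication by $z-\lambda$. The value of the $k$th partial sum at $\lambda$ is then

$$\nu(g^\varphi_\lambda)\sum_{|v|=k}e^{-\lambda t_v}h(X_v).$$

This identifies the residue. Taking $\varphi=1$ and $a=0$ also shows that the nonnegative martingale defining $W$ converges in $L^2$. Its mean is positive because $h\neq0$.

Each division produces two births, so for the division count $U_z1=1+2F_z$. Comparing residues gives $c_\varphi=1$. ∎

## S3. Construction of the filter

In the next lemma, each set is the union of a closed left half-plane and a compact set, and lies in $\{\operatorname{Re}z<0\}$.

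**Lemma 2.** *If $K\subset K'$, then $\mathcal E(K')\le\mathcal E(K)$. If $K_n\downarrow K$, then $\mathcal E(K_n)\to\mathcal E(K)$.*

*Proof.* The process $\operatorname{Re}B_{t\wedge\tau_K}$ is a local martingale bounded below, hence a supermartingale. Optional stopping gives the first claim. By continuity of paths, $\tau_{K_n}\uparrow\tau_K<\infty$. Bounded convergence gives the second. ∎

Write $K=\{\operatorname{Re}z\le-p\}\cup A$, with $0<p\le\lambda/2$ and $A$ compact and symmetric. Put $\mathcal E:=\mathcal E(K)$.

**Lemma 3.** *For every $\varepsilon>0$ there are a pair $(R,\ell)$ as in Section 3.2 and a number $\delta>0$ such that $R$ has no pole in $\operatorname{Re}z\ge\lambda-p$, $R(\lambda)\ne0$, and*

$$
|e^{\ell z}R(z)|\le e^{-\ell(\mathcal E-\varepsilon)}\,|e^{\ell\lambda}R(\lambda)| \tag{11}
$$

*whenever $\operatorname{Re}z\ge\lambda-p$ and $\operatorname{dist}(z,\lambda+K)\le\delta$.*

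*Proof.* Use the variable $w:=z-\lambda+p$, so that $z=\lambda$ becomes $w=p$. Let $\eta:=\varepsilon/4$ and $A_1:=(A+p)\cap\{\operatorname{Re}w\ge\eta\}$. Let $A_2$ be a closed neighborhood of $A_1$ of small radius, contained in $\{0<\operatorname{Re}w<p\}$.

Let $V(w)$ be the mean real part of a Brownian motion started at $w$ when it first hits $A_2\cup i\mathbb R$. By Lemma 2, we can choose the radius so that $p-V(p)>\mathcal E-\eta$.

The function $V$ is the balayage of the positive harmonic function $\operatorname{Re}w$ onto $A_2$. The balayage onto a compact set is the Green potential of a finite measure carried by that set [16]. Thus

$$
V(w)=\int G(w,\zeta)\,\sigma(d\zeta),\qquad G(w,\zeta):=\log\left|\frac{w+\bar\zeta}{w-\zeta}\right|\ge0,
$$

where $\sigma$ is carried by $A_2$ and is symmetric under conjugation. On $A_1$ we have $V(w)=\operatorname{Re}w$. If $A_1$ is empty, we take $\sigma=0$.

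Choose symmetric measures $\sigma_\ell=\ell^{-1}\sum_j\delta_{\zeta_j}$ on $A_2$ that converge weakly to $\sigma$, and let $V_\ell$ be their potentials. Then $V_\ell(p)\to V(p)$.

We also have $V_\ell\ge\operatorname{Re}w-\eta$ on $A_1$ for large $\ell$. To see this, truncate $G$ at a level $m$. By Dini's theorem, $\int(G\wedge m)\,d\sigma$ increases to $\operatorname{Re}w$ uniformly on $A_1$. For fixed $m$, the kernel is continuous, so $\int(G\wedge m)\,d\sigma_\ell$ converges to $\int(G\wedge m)\,d\sigma$ uniformly on $A_1$.

Now set

$$
R:=\prod_j\frac{w-\zeta_j}{w+\bar\zeta_j},\qquad\text{so that}\qquad|e^{\ell w}R|=e^{\ell(\operatorname{Re}w-V_\ell(w))}.
$$

For large $\ell$, this modulus is at most $e^{\ell\eta}$ on $A_1\cup\{0\le\operatorname{Re}w\le\eta\}$ and at least $e^{\ell(\mathcal E-\eta)}$ at $w=p$. This proves Eq. [11] with $\varepsilon/2$ in place of $\varepsilon$ and with $\delta=0$.

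The function $R$ has real coefficients and is bounded and uniformly continuous on $\operatorname{Re}w\ge0$. The remaining margin therefore allows us to take $\delta>0$ and to round the coefficients of $R$, as a function of $z$, to rational numbers. ∎

## S4. Proof of Theorem 1

**Accuracy of one candidate.** Take $(R,\ell,\delta)$ from Lemma 3. Both $R_T$ and $zR_T$ are integrable on a vertical line $\operatorname{Re}z=c$ with $c$ large. Their inverse Laplace transforms are $r_T$ and $r_T'$, extended by zero to negative times. By Fubini's theorem,

$$
Q_T^\varphi=\frac1{2\pi i}\int_{\operatorname{Re}z=c}Z^\varphi(z)R_T(z)e^{Tz}\,dz.
$$

Enlarge $\lambda+K$ slightly to a set that contains it in its interior and is the union of a closed left half-plane and finitely many small closed squares. Let $\Gamma$ be the boundary of the component of the complement that contains $\lambda$. Then $\Gamma$ consists of finitely many segments and two vertical half-lines. If the enlargement is small, $\Gamma$ is an interior subset of $D$ and lies within $\delta$ of $\lambda+K$.

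Shift the $L^2$-valued integral to $\Gamma$. The horizontal pieces at infinity vanish because $Z^\varphi$ is bounded there and $R_T$ decays. The only pole crossed is $\lambda$. On $\Gamma$, the real part of $z$ is bounded, so Eq. [11] gives

$$|R_T(z)e^{Tz}|\le C|z|^{-3}e^{-T(\mathcal E-\varepsilon)}\,|R_T(\lambda)e^{T\lambda}|.$$

Lemma 1 now yields

$$
\left\|\frac{Q_T^\varphi}{R_T(\lambda)e^{T\lambda}}-\frac{c_\varphi W}{2}\right\|_{L^2}\le Ce^{-T(\mathcal E-\varepsilon)}. \tag{12}
$$

The same estimate holds for $Q_T$ with $1$ in place of $c_\varphi$. Using $zR_T$, it holds for $Q_T'$ with $\lambda$ in place of $c_\varphi$.

By Chebyshev's inequality and the Borel–Cantelli lemma, the three errors are almost surely $O(e^{-T(\mathcal E-2\varepsilon)})$. Take $\varepsilon<\mathcal E/2$. On $\{W>0\}$, the ratios $Q_T'/Q_T$ and $Q_T^\varphi/Q_T$ then converge to $\lambda$ and $c_\varphi$ at this rate. A ratio with zero denominator is defined as zero.

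**A pilot estimate.** For $R=1$ and $\ell=1$, Eq. [11] holds with some positive number in place of $\mathcal E-\varepsilon$, because $\sup_K\operatorname{Re}z<0$. This candidate therefore converges exponentially fast in every colony, on $\{W>0\}$. We call it the pilot.

For the pilot, $r_T(t)=t^2/2$. Eq. [12] then shows that at least $e^{\lambda T-o(T)}$ cells are born by time $T$ on $\{W>0\}$. The matching upper bound follows from $\omega_s(\Omega)<\infty$ for all $s>\lambda$.

**Selection of a candidate.** The rule combines the intersection of confidence intervals, as in Lepski's method [17], with an enumeration of hypotheses, as in [18]. Let $y$ be the target, $y_T^{j}$ the candidates, and $y_T^0$ the pilot. Enumerate all triples $(j_i,b_i,C_i)$ consisting of a candidate index, a positive rational, and a positive integer. Define

$$
J_i(T):=\bigcap_{t=1}^T\left[y_t^{j_i}-C_ie^{-b_it},\;y_t^{j_i}+C_ie^{-b_it}\right].
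$$

Start with $I_0:=[y_T^0-1/T,\,y_T^0+1/T]$. For $i=1,\dots,T$, put $I_i:=I_{i-1}\cap J_i(T)$ if this set is nonempty, and $I_i:=I_{i-1}$ otherwise. LNF returns the midpoint of $I_T$.

Fix an outcome on which the pilot converges exponentially fast, so that $y\in I_0$ for large $T$. Call $i$ *true* if $y\in J_i(T)$ for all $T$. The sets $J_i(T)$ are closed and decreasing. Hence, if $i$ is not true, $J_i(T)$ misses $I_0$ for all large $T$.

Fix a true $i$. For large $T$, every earlier index that is not true is skipped, and every earlier true index keeps $y$ in the interval. It follows that $I_T\subset J_i(T)$, so the error is at most $2C_ie^{-b_iT}$.

By the first step, almost surely on $\{W>0\}$, every positive rational $b<\mathcal E$ occurs in some true triple. This proves Eq. [6]. ∎

## S5. A transient that imitates a constant

Let $A$ and $\lambda_0$ be as in Theorem 2, and put $\mathcal E:=\mathcal E(A,\lambda_0)$.

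**Lemma 4.** *For every integer $T\ge1$ there are at most $CT$ points $z_k\in A$, coefficients $c_k\in\mathbb C$, and a real $C^1$ function $q$ such that, on $[0,T]$,*

$$
1=\operatorname{Re}\sum_kc_ke^{z_kt}+q(t), \tag{13}
$$

$$
\sum_k|c_k|\le2e^{T\mathcal E},\qquad|q(t)|+|q'(t)+\lambda_0q(t)|\le Ce^{T\mathcal E}e^{-\lambda_0t/2}. \tag{14}
$$

*Proof.* Let $\Lambda$ be the line $\operatorname{Re}z=-\lambda_0/2$, and let $A_0$ be the part of $A$ strictly to its right. Let $P$ be a finite linear combination of the functions $z\mapsto e^{zt}$ with $t\in[0,T]$. The function

$$\log\left|\frac{P(z)}{z+\lambda_0}\right|-T\operatorname{Re}z$$

is subharmonic near $\{\operatorname{Re}z\ge-\lambda_0/2\}$ and bounded above on that half-plane. Its value at $0$ is therefore at most its mean at the point where Brownian motion first hits $\Lambda\cup A_0$. This gives

$$
|P(0)|\le\lambda_0e^{T\mathcal E}\sup_{z\in\Lambda\cup A_0}\left|\frac{P(z)}{z+\lambda_0}\right|.
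$$

The functions $P(z)/(z+\lambda_0)$ belong to $C_0(\Lambda\cup A_0)$. By the Hahn–Banach and Riesz theorems, there is a complex measure $m$ on $\Lambda\cup A_0$ with $\|m\|\le\lambda_0e^{T\mathcal E}$ such that

$$
1=\int\frac{e^{zt}}{z+\lambda_0}\,m(dz),\qquad0\le t\le T.
$$

The part of this integral over $\Lambda$ satisfies the bound on $q$ in Eq. [14].

On $A_0$, the measure $m(dz)/(z+\lambda_0)$ has total variation at most $2e^{T\mathcal E}$. Apply Carathéodory's theorem to the vectors $(e^{i\phi}z^j)_{0\le j\le d}$ with $z\in A$ and $\phi\in[0,2\pi]$. It replaces this measure by $\sum_kc_k\delta_{z_k}$ with $O(d)$ atoms, the same moments up to degree $d$, and no larger total variation.

For $d=CT$ with $C$ large, the Taylor remainders in $z$ of $e^{zt}$ and $ze^{zt}$ are at most $e^{-\lambda_0T}$ on $A\times[0,T]$. The error of the replacement can thus be absorbed into $q$. Taking real parts completes the proof. ∎

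## S6. Proof of Theorem 2

**The family.** For each $T$, label the terms of Lemma 4 with $c_k\neq0$ by a set $\mathcal J_T$ of positive integers, with these sets disjoint. Put

$$
w_k:=\frac{|c_k|}{T^2\sum_{j\in\mathcal J_T}|c_j|}\qquad(k\in\mathcal J_T),
$$

so that $\sum_kw_k<2$. The latent state consists of one real coordinate $X^0$ and complex coordinates $X^k$. Along each lineage they follow

$$
dX^0=-\lambda_0X^0dt+\sqrt{2\lambda_0}\,dB^0,\qquad dX^k=z_kX^kdt+\sqrt{2|\operatorname{Re}z_k|}\,dB^k,
$$

where $B^0$ is a real and the $B^k$ are planar standard Brownian motions, all independent. The founder starts from the invariant law $\pi$, under which all real coordinates are independent standard Gaussians. The sum

$$Y:=X^0+\sum_k\sqrt{w_k}\operatorname{Re}X^k$$

is a stationary Gaussian process with variance in $[1,3]$. A cell divides at the rate

$$
\beta_\theta:=\lambda_0-\varepsilon+\varepsilon\,\Phi(\theta+Y),\qquad\theta\in[0,1],
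$$

where $\Phi$ is the standard normal distribution function. Daughters start from the final state of their mother.

**Its spectrum.** The generator $L$ is normal on $L^2(\pi)$, because products of real and complex Hermite polynomials form an orthonormal eigenbasis. The eigenvalue $0$ is simple. All other eigenvalues are finite sums of the numbers $z_k$, $\bar z_k$, and $-\lambda_0$. The rest of the spectrum thus lies in $A^+\cup\{\operatorname{Re}z\le-\lambda_0\}$.

The semigroup is a measure-preserving rotation composed with symmetric Ornstein–Uhlenbeck semigroups whose rates are at least some $\gamma_0>0$. By Nelson's theorem [19], it is a contraction from $L^2$ to $L^4$ once $e^{-2\gamma_0t}\le1/3$.

Put $\lambda_1:=\lambda_0-\varepsilon/2$ and $H_\theta:=L+\beta_\theta$. Since $\|\beta_\theta-\lambda_1\|_\infty\le\varepsilon/2$, the Neumann series gives

$$
\|(z-H_\theta)^{-1}\|\le\frac1{\operatorname{dist}(z-\lambda_1,\operatorname{spec}L)-\varepsilon/2}
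$$

whenever the denominator is positive. For small $\varepsilon$, the Riesz projection $\Pi_\theta$ for the circle $|z-\lambda_1|=\gamma_0/2$ is within $O(\varepsilon)$ of the projection onto constants. It therefore has rank one.

The corresponding eigenvalue $\lambda(\theta)$ is real by symmetry, and $|\lambda(\theta)-\lambda_1|\le\varepsilon/2$. The remaining spectrum in $\operatorname{Re}z\ge\lambda(\theta)/2$ lies within $\varepsilon$ of $\lambda(\theta)+A^+$. If $A$ is real, $L$ and $H_\theta$ are self-adjoint. Proposition 1(b) now gives (i).

**Dependence of the targets on $\theta$.** The map $\theta\mapsto\beta_\theta$ is smooth in the supremum norm, so $\lambda(\theta)$ and $\Pi_\theta$ are smooth. For small $\varepsilon$,

$$
\lambda'(\theta)=\operatorname{tr}(\Pi_\theta\,\partial_\theta\beta_\theta)=\varepsilon\left(\int\Phi'(\theta+Y)\,d\pi+O(\varepsilon)\right)\ge c>0. \tag{15}
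$$

By Eq. [3] and Section S1, $\pi_B([0,s])=2\nu(g)$, where $\nu\propto\beta_\theta h^*\pi$ and

$$
g(x)=\mathbb E_x\int_0^se^{-\lambda(\theta)t}\beta_\theta(X_t)\exp\left(-\int_0^t\beta_\theta(X_r)\,dr\right)dt.
$$

Hence $\pi_B([0,s])$ is $C^1$ in $\theta$. Without death, Eq. [3] also gives $\int e^{\lambda\tau}\pi_B(d\tau)=2$, so $\pi_B$ determines $\lambda$. By Eq. [15], $\pi_B([0,s])$ is therefore nonconstant in $\theta$ for some $s$. Choose a compact interval $I\subset[0,1]$ on which its derivative does not vanish.

**Indistinguishability.** Fix $T$ and take the colony with parameter $\theta+\delta$. To the state of every cell alive at a time $t\le T$, add $\delta q(t)$ in coordinate $0$ and $\delta c_ke^{z_kt}/\sqrt{w_k}$ in each coordinate $k\in\mathcal J_T$.

By Eq. [13], this replaces $Y$ by $Y+\delta$. The same tree, with the same division rates, is thus generated from the new states with parameter $\theta$. The new states obey the original equations, except for a shift of the founder's state and an additional drift $\delta(q'+\lambda_0q)$ in coordinate $0$.

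Apply Girsanov's theorem up to the $n$th division and let $n\to\infty$. The relative entropy of the shifted colony with respect to $\mathbb P_\theta$ on $[0,T]$ is at most

$$
\frac{\delta^2}{2}\left(q(0)^2+\sum_{k\in\mathcal J_T}\frac{|c_k|^2}{w_k}\right)+\frac{\delta^2}{4\lambda_0}\int_0^T(q'+\lambda_0q)^2\,e^{\lambda_0t}\,dt.
$$

Here we used that the expected number of living cells is at most $e^{\lambda_0t}$, because $\beta_\theta\le\lambda_0$. The sum equals $T^2(\sum_{k\in\mathcal J_T}|c_k|)^2$. By Eq. [14], the whole expression is at most $C\delta^2T^2e^{2T\mathcal E}$.

Let $\mathbb P_\theta^T$ be the law of the tree and of all division rates up to time $T$. Pinsker's inequality gives

$$
\|\mathbb P^T_{\theta+\delta}-\mathbb P^T_\theta\|_{\mathrm{TV}}\le C|\delta|\,Te^{T\mathcal E}. \tag{16}
$$

Eqs. [15] and [16] hold with the same constants if only $X^0$ and the block $\mathcal J_T$ are kept. This is the statement about $O(T)=O(\log N)$ latent variables in Section 4.

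**Conclusion.** We average over $\theta$, in the spirit of Le Cam's argument against superefficiency [20]. Let $y(\theta)$ be either target, so that $|y'|\ge c>0$ on $I$. Let $\tilde y_T$ be any estimator, and put $\Delta_T:=T^{-3}e^{-T\mathcal E}$.

For large $T$, partition $I$ into intervals $I'$ with lengths between $\Delta_T/2$ and $\Delta_T$. On each $I'$, Eq. [16] lets us replace $\mathbb P^T_\theta$ by the law at one fixed point of $I'$, at a cost of $CT^{-2}$. For any value of $\tilde y_T$, the set of $\theta\in I'$ with $|\tilde y_T-y(\theta)|\le T^{-2}\Delta_T$ has length at most $2T^{-2}\Delta_T/c$. By Fubini's theorem,

$$
\int_{I'}\mathbb P_\theta\left(|\tilde y_T-y(\theta)|\le T^{-5}e^{-T\mathcal E}\right)d\theta\le CT^{-2}|I'|.
$$

Sum over $I'$ and then over $T$. For almost every $\theta$, the probabilities are summable in $T$. The Borel–Cantelli lemma gives Eq. [7]. ∎

## S7. Proofs of the corollaries

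**Corollary 1.** By Eq. [4], $\mathcal E=\lambda/2$ exactly when Brownian motion almost surely avoids $S\cap\{\operatorname{Re}z>-\lambda/2\}$ until it leaves that half-plane. By Kakutani's theorem [16], this happens exactly when the set has zero capacity. This proves the last assertion, and gives $\alpha=1/2$ for finite $S$ and whenever $\gamma\ge\lambda/2$.

Let $\gamma<\lambda/2$. For $S=\{\operatorname{Re}z\le-\gamma\}$, Eq. [4] gives $\mathcal E=\gamma$. For $S=[-\lambda/2,-\gamma]$, consider

$$
f(z):=\operatorname{Re}\sqrt{(z+\lambda/2)^2-(\lambda/2-\gamma)^2}-\operatorname{Re}z
$$

with the principal square root. This function is bounded and harmonic outside $K$. The root is purely imaginary on $\partial K$, so $f=-\operatorname{Re}z$ there. Therefore

$$\mathcal E=f(0)=\sqrt{\gamma(\lambda-\gamma)}.$$

Theorem 1 gives the upper bounds, with $\alpha=\mathcal E/\lambda$.

For optimality, choose $\lambda_0$ in the given interval. If $\gamma<\lambda_0/2$, apply Theorem 2 with

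$$
A=[-\lambda_0/2,\,-\gamma-\varepsilon]\qquad\text{or}\qquad A=[-\lambda_0/2,\,-\gamma-\varepsilon]+i[-m,m].
$$

The smallness required of $\varepsilon$ in Section S6 depends only on $\lambda_0$ and the gap, so this choice is allowed. The resulting families belong to the second and the third class, respectively. As $\varepsilon\to0$ and $m\to\infty$, the exponents $\mathcal E(A,\lambda_0)$ tend to $\sqrt{\gamma(\lambda_0-\gamma)}$ and $\gamma$.

It remains to show that $\alpha=1/2$ cannot be exceeded. All three classes contain the one-state colonies with a constant division rate $\theta\in[\lambda_0-\varepsilon,\lambda_0]$. The relative entropy between the rates $\theta+\delta$ and $\theta$ on $[0,T]$ is at most $C\delta^2e^{\lambda_0T}$. Thus Eq. [16] holds with $\mathcal E=\lambda_0/2$, and the last step of Section S6 applies. ∎

**Corollary 2.** A birth at time $t$ is retained with probability $e^{-\kappa t}$. The washout therefore replaces $U_z$ by $U_{z+\kappa}$ and $\omega_s$ by $\omega_{s+\kappa}$. The thinned colony has growth rate $\lambda-\kappa$. Since $(\lambda-\kappa)/2\le\gamma$, it satisfies the definition with $S=\emptyset$. Theorem 1 estimates $\lambda-\kappa$ with error at most $e^{-(\lambda-\kappa)T/2+o(T)}$, and $n=e^{(\lambda-\kappa)T+o(T)}$. ∎
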